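# Infinitely Many Hidden Variables Can Reverse the Arrow of Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Gaussian noise makes the time direction of a fully observed vector autoregression identifiable when its coefficient matrix is invertible. We show by example that this does not extend to linear systems with infinitely many hidden variables. Suppose that the noise of a causal VARMA process is infinitely divisible, has a finite logarithmic moment, and has a Lévy measure that dominates a tempered stable one. Logistic, Student $t$ and Cauchy noise all qualify. Then the time reversal of the process has *exactly* the law of a countable sum of independent causal moving averages of finite order. For a univariate AR(1) process with logistic noise the construction is explicit, and the hidden system is a strictly contractive VAR(1) process in a Hilbert space.

We also prove limits to this effect for non-Gaussian VAR($p$) processes whose last coefficient matrix is invertible. A finite-dimensional hidden state never reverses their direction. If the noise has all exponential moments, or its characteristic function has a zero, then no linear hidden system does.

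## 1. Introduction

This paper asks whether unobserved variables can make a linear system that runs forward in time look exactly like one that runs backward. The fully observed case is well studied. Apart from special filters, non-Gaussian linear processes are irreversible (Weiss, 1975; Chan et al., 2006). Peters et al. (2009) turned this asymmetry into a method: fit a model in both directions and choose the one with independent residuals. Bauer, Schölkopf and Peters (2016) extended the method to vector processes and proved that a VAR(1) process with invertible coefficient matrix is reversible only for Gaussian noise. They expect hidden confounders to spoil the fit in both directions, so that the method abstains. Geiger et al. (2015) study identification with finitely many hidden components. A related question arises in econometrics, where autoregressions on future values are fitted with Student $t$ or stable noise (Lanne and Saikkonen, 2013; Gouriéroux and Zakoïan, 2017), and one asks whether such findings reflect missing information (Christiaens et al., 2026).

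We show that the answer depends on the noise. For the autoregressions considered in Theorem 4 below, light tails protect the arrow of time against every linear hidden system. For logistic or Student $t$ noise, a forward system with infinitely many hidden variables can satisfy the backward model exactly. We know of no earlier example of this kind.

The construction starts from a truncation of the backward filter, which is causal after a delay. We lengthen the truncation by adding an *independent* moving average. As a by-product, this introduces a further small part of the noise, with a truncated filter of its own. Repeating the step along a tree produces the full filter and the full noise law in the limit.

Section 2 gives the explicit example of order one. Section 3 treats general orders and noise laws and states the converse. Section 4 draws the consequences for algorithms, and Section 5 contains the proofs.

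### 1.1 Notation and models

Let $B$ be the backward shift. A $K$-dimensional *backward VARMA process* is the time reversal of a causal one:

$$A(B^{-1})Y_t=\Theta(B^{-1})W_t,\qquad Y_t=\sum_{k\ge0}G_kW_{t+k}. \tag{1}$$

Here $A(z)=I-A_1z-\dots-A_pz^p$ satisfies $\det A(z)\ne0$ for $|z|\le1$, $\Theta$ is a matrix polynomial, and $\sum_k G_kz^k=A(z)^{-1}\Theta(z)$. The $W_t$ are i.i.d. with $E\log(1+|W_t|)<\infty$. If $\Theta=I$, we call $Y$ a *backward VAR($p$) process*. Degenerate normal laws count as Gaussian.

Our negative results produce forward systems of the form

$$X_t=\sum_{m\ge0}X^{(m)}_t,\qquad X^{(m)}_t=\sum_{j=0}^{q_m}\Psi_{m,j}Z^{(m)}_{t-j}. \tag{2}$$

The $Z^{(m)}$ are mutually independent i.i.d. sequences of finite-dimensional vectors, and the series converges almost surely. We call (2) a *sum of causal moving averages*. The noise at time $t$ is independent of all earlier values of $X$. As in Bauer et al. (2016), the components of one noise vector may be dependent.

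Our positive results exclude a much larger class.

**Definition 1** *A process $X$ is a* causal superposition *if $X_t=\sum_{i\ge1}\zeta_i(t)$ almost surely for every $t$, where $\zeta_1,\zeta_2,\dots$ are independent random sequences and each $\zeta_i$ vanishes before some nonrandom time.*

This covers every almost surely convergent series $X_t=\sum_{j\ge0}\Psi_jZ_{t-j}$ with independent noise of any dimension. It also covers (2): let $\zeta_1+\dots+\zeta_i$ be the total effect of the variables $Z^{(m)}_s$ with $m\le i$ and $-i-q_m\le s\le i$.

### 1.2 Relation to approximation and decomposition results

Approximate reversal is easy for every noise law, because a truncation of (1) becomes causal when its noise is relabelled. More generally, the closure of the moving averages is very large (Bickel and Bühlmann, 1997). A truncation has finite memory, however, which enough data will reveal. Exact reversal requires a decomposition of $Y$ into independent summands, and this is more rigid. For instance, a symmetric stable moving average has only trivial decompositions into stationary symmetric stable processes (Wang et al., 2012).

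We use two classical ideas. The first is that the minimum and the difference of two independent exponential variables are independent (see Ferguson, 1964). The second is that a Lévy–Khintchine formula can still define a probability law when its Lévy measure has a negative part (see Linnik and Ostrovskii, 1977).

## 2. Reversing an autoregression of order one

**Theorem 2 (Logistic noise permits reversal by a contractive system)** *Let $0<|\varphi|<1$ and let $Y_t=\varphi Y_{t+1}+W_t$ be the backward AR(1) process with standard logistic noise. There are*

- *a separable Hilbert space $\mathcal H$ and a bounded linear functional $C$ on it,*
- *an operator $\Phi$ on $\mathcal H$ with $\|\Phi\|<1$, and*
- *centred i.i.d. vectors $Z_t\in\mathcal H$ with $E\|Z_t\|^2<\infty$,*

*such that the causal solution of*

$$S_t=\Phi S_{t-1}+Z_t$$

*satisfies $(CS_t)_{t\in\mathbb Z}\overset d=(Y_t)_{t\in\mathbb Z}$.*

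The hidden system forgets its past geometrically fast, and the observed noise has a smooth log-concave density. Reversal therefore requires neither long memory nor an unusual noise law.

## 3. Higher orders and general noise

### 3.1 Noise laws that permit reversal

A random vector $V\in\mathbb R^d$ satisfies *condition (T)* if it is infinitely divisible, $E\log(1+|V|)<\infty$, and its Lévy measure obeys

$$\pi(dx)\ \ge\ c\,|x|^{-d-\gamma}e^{-\lambda|x|}\,dx\qquad\text{for some }c,\gamma,\lambda>0. \tag{T}$$

The logistic law satisfies (T), since its Lévy density is $1/(|x|(e^{|x|}-1))$. So do the isotropic $\alpha$-stable laws with $\alpha<2$, whose Lévy density is a multiple of $|x|^{-d-\alpha}$. So does the Student $t$ law in every dimension and with any number of degrees of freedom (Section 5.6).

**Theorem 3 (Condition (T) permits reversal)** *Let $Y$ be a backward VARMA process with noise $W_t\overset d=M_1V^1+\dots+M_JV^J$, where the $M_j$ are matrices and the $V^j$ are independent and satisfy (T). Then $Y$ has the law of a sum of causal moving averages.*

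This covers both independent noise components and multivariate Student $t$ noise.

### 3.2 Situations that exclude reversal

**Theorem 4 (Light tails or a finite state preserve the arrow)** *Let $Y$ be a backward VAR($p$) process with $A_p$ invertible and $W_t$ non-Gaussian.*

(i) *If $Ee^{\langle u,W_t\rangle}<\infty$ for all $u\in\mathbb R^K$, then $Y$ does not have the law of a causal superposition.*

(ii) *The same holds if the characteristic function of $W_t$ has a zero in $\mathbb R^K$.*

(iii) *Without further assumptions on $W_t$, the process $Y$ does not have the law of $(CS_t)$ for any matrix $C$ and any finite-dimensional causal VAR(1) process $S$.*

By (iii), the hidden state in Theorem 2 must be infinite-dimensional. By (ii), heavy tails alone do not suffice in Theorem 3.

In (i), no single exponential moment can replace the whole family, even for standardized noise. The standardized sum of $n$ independent logistic variables satisfies (T), and it has $Ee^{u|W|}<\infty$ for all $u<\pi\sqrt{n/3}$.

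## 4. Consequences for algorithms

Let $Y$ be a non-Gaussian backward VAR($p$) process with $A_p$ invertible and noise as in Theorem 3. Let $X$ be the forward system with the same law. The backward residuals of $X$ are i.i.d. and independent of all later values. By Theorem 4(iii), no finite-dimensional causal VARMA model describes $X$. The criterion behind Algorithm 1 of Bauer et al. (2016) thus selects the wrong direction at the population level.

A different test cannot help. At every sample size, any rule answers "backward" on $X$ with the same probability as on $Y$.

Theorem 4(i) shows that this failure cannot occur for the noise laws $\operatorname{sgn}(N)|N|^r$ used in the simulations of Bauer et al., where $N$ is Gaussian, $0\le r<2$ and $r\ne1$. An exact backward VAR fit with such noise components and invertible $A_p$ rules out every causal superposition.

## 5. Proofs

### 5.1 Splitting along a tree

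Let $h(z)=\sum_k h_kz^k$ be a scalar power series and $F$ a characteristic function on $\mathbb R^d$. Write $\mathcal M(h,F)$ for the law of the process $h(B^{-1})V_t$, where the $V_t$ are i.i.d. with characteristic function $F$. At a finitely supported sequence $\theta$, its characteristic functional is

$$\prod_{t\in\mathbb Z}F\big((h*\theta)_t\big),\qquad (h*\theta)_t=\sum_kh_k\theta_{t-k}.$$

Multiplying $h$ by a power of $z$ does not change this law. We write $\circledast$ for convolution of laws.

Fix a real polynomial $a$ of degree $r\ge1$ with $a(0)=1$ and no zeros in $|z|\le1$. Put $g=1/a=\sum_k g_kz^k$ and $g^{[n]}=\sum_{k<n}g_kz^k$ for $n\ge1$. Then

$$a\,g^{[n]}=1+\sum_{i=1}^r\varepsilon_{n,i}\,z^{n+i-1}. \tag{3}$$

The vector $\varepsilon_n\in\mathbb R^r$ tends to zero as $n\to\infty$, because the $g_k$ decay geometrically.

**Lemma 5 (Splitting)** *Let $n_0\ge n+r$ and $n_i=n_0-n-i+1$ for $1\le i\le r$. Let $F,F_0,\dots,F_r$ be zero-free characteristic functions on $\mathbb R^d$ such that*

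$$\Xi(s_0,\dots,s_r)=\frac{F_0(s_0)\cdots F_r(s_r)}{F\big(s_0+\sum_{i=1}^r\varepsilon_{n,i}s_i\big)} \tag{4}$$

*is a characteristic function. Then there is a causal moving average $X$ of finite order with*

$$\mathcal M(g^{[n]},F)\circledast\operatorname{Law}(X)=\mathcal M(g^{[n_0]},F_0)\circledast\dots\circledast\mathcal M(g^{[n_r]},F_r).$$

**Proof** Put $h^0=g^{[n_0]}$ and $h^i=z^{n+i-1}g^{[n_i]}$ for $i\ge1$. Multiply (3) by $g$ and discard the powers of degree at least $n_0$. This gives

$$g^{[n]}=h^0+\sum_{i=1}^r\varepsilon_{n,i}h^i.$$

Let $\xi_t=(\xi^0_t,\dots,\xi^r_t)$ be i.i.d. with characteristic function $\Xi$, and set $X_t=\sum_{i=0}^rh^i(B^{-1})\xi^i_t$. The characteristic functional of $X$ is

$$\prod_t\Xi\big((h^0*\theta)_t,\dots,(h^r*\theta)_t\big)=\frac{\prod_{i=0}^r\prod_tF_i((h^i*\theta)_t)}{\prod_tF((g^{[n]}*\theta)_t)}.$$

This is the claimed identity. Every $h^i$ has degree less than $n_0$, so $X$ is causal in the noise $Z_t=\xi_{t+n_0-1}$. ∎

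Now take the rooted tree in which every node $m$ has children $m(0),\dots,m(r)$. Number the nodes $1,2,\dots$ in breadth-first order. Suppose that each node carries a pair $(n_m,F_m)$ and that Lemma 5 applies to each node and its children.

Let $X^{(m)}$ be the moving average that the lemma provides at node $m$, and let $X^{(0)}$ have law $\mathcal M(g^{[n_1]},F_1)$. Take all of these independent. Induction on $M$ gives

$$\operatorname{Law}\big(X^{(0)}+\dots+X^{(M)}\big)=\mathop{\circledast}_{m\in\mathcal L_M}\mathcal M(g^{[n_m]},F_m), \tag{5}$$

where $\mathcal L_M$, for $M\ge1$, is the set of nodes larger than $M$ whose parent is at most $M$.

A series of independent vectors that converges in law converges almost surely. It therefore suffices to choose the pairs $(n_m,F_m)$ so that the finite-dimensional distributions of (5) converge to the desired ones.

### 5.2 Proof of Theorem 2

Here $a(z)=1-\varphi z$, $r=1$ and $\varepsilon_n=-\varphi^n$. The children of $m$ are $2m$ and $2m+1$, and $\mathcal L_M=\{M+1,\dots,2M+1\}$.

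*Lengths.* Choose an even $L$ with $\varphi^L\le1/16$. Let $\operatorname{len}(m)$ be the number of binary digits of $m$. Put

$$n_m=L\operatorname{len}(m)\ \text{ for odd }m,\qquad n_{2m}=n_m+n_{2m+1}\ \text{ for all }m.$$

Every $n_m$ is then a multiple of $L$, and

$$n_m\ge L\operatorname{len}(m),\qquad n_{2m}\le3n_m,\qquad 0<\varphi^{n_m}\le16^{-\operatorname{len}(m)}<m^{-4}.$$

*Scales.* Define $k(m)$ by $m=2^i(2k(m)-1)$, and consider the system

$$\rho_m=k(m)+\sum_{i\ge0}\varphi^{n_{2^im}}\,\rho_{2^{i+1}m+1}. \tag{6}$$

If $0\le\rho_j\le2j$ for all $j$, then the sum in (6) is at most

$$6m\,16^{-\operatorname{len}(m)}\sum_{i\ge0}8^{-i}\le\min(m,7m^{-3}).$$

Since $k(m)\le m$, monotone iteration from $\rho=0$ yields a solution with

$$k(m)\le\rho_m\le\min\big(2m,\ k(m)+7m^{-3}\big).$$

Because $k(2m)=k(m)$, equation (6) implies $\rho_m=\rho_{2m}+\varphi^{n_m}\rho_{2m+1}$. Set

$$\alpha_m=\frac{\varphi^{n_m}\rho_{2m+1}}{\rho_m}\in(0,1),\qquad F_m(s)=\frac1{1+s^2/\rho_m^2}.$$

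*Splitting.* We have

$$1-\frac{i(s_0-\varphi^{n_m}s_1)}{\rho_m}=(1-\alpha_m)\Big(1-\frac{is_0}{\rho_{2m}}\Big)+\alpha_m\Big(1+\frac{is_1}{\rho_{2m+1}}\Big).$$

Hence the function (4) at node $m$ is

$$\Xi_m(s_0,s_1)=\left|\frac{\alpha_m}{1-is_0/\rho_{2m}}+\frac{1-\alpha_m}{1+is_1/\rho_{2m+1}}\right|^2. \tag{7}$$

Let $\mathcal E$ be standard exponential. Consider the vector that equals $(\mathcal E/\rho_{2m},0)$ with probability $\alpha_m$ and $(0,-\mathcal E/\rho_{2m+1})$ otherwise. The difference of two independent copies has characteristic function (7), so Lemma 5 applies at every node.

*The limit.* Let $\Lambda^{(m)}_t$ be independent standard Laplace variables. The law (5) is that of

$$\sum_{m=M+1}^{2M+1}\rho_m^{-1}\,g^{[n_m]}(B^{-1})\Lambda^{(m)}_t.$$

Replacing $\rho_m$ by $k(m)$ and $g^{[n_m]}$ by $g$ changes the $m$-th term by $O(m^{-3})$ in $L^2$. The total change therefore tends to zero.

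As $m$ runs through $\mathcal L_M$, the index $k(m)$ takes each value $1,\dots,M+1$ exactly once. The series $\sum_k\Lambda^{(k)}_t/k$ converges in $L^2$, and its characteristic function is

$$\prod_{k\ge1}(1+s^2/k^2)^{-1}=\frac{\pi s}{\sinh\pi s}.$$

This is the standard logistic law. Thus $X=\sum_mX^{(m)}$ has the law of $Y$.

*The state space.* Put $w=2^{1/(2L)}$. Let $\mathcal H$ be the space of sequences $(x_j)_{j\ge0}$ with $\|x\|^2=\sum_j w^jx_j^2<\infty$. Write $X^{(m)}$ as in (2), with the noise from the proof of Lemma 5, and set $R^{(m)}_t=(\Psi_{m,j}Z^{(m)}_t)_{j\ge0}$.

For $m\ge1$, the first noise component has variance at most $4\alpha_m$ and acts at lags below $n_{2m}$. The second has variance at most $4/(m+1)^2$ and acts at lags below $n_{2m+1}$. Therefore

$$E\|R^{(m)}_t\|^2\le\frac{8}{1-\varphi^2}\Big(\alpha_mw^{n_{2m}}+\frac{w^{n_{2m+1}}}{(m+1)^2}\Big).$$

Here $w^{n_{2m+1}}\le2\sqrt m$, and

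$$\alpha_mw^{n_{2m}}\le6m\,\varphi^{n_m}w^{3n_m}\le6m\,2^{-5n_m/(2L)}\le6m^{-3/2}.$$

The $R^{(m)}_t$ are independent and centred, so $Z_t=\sum_{m\ge0}R^{(m)}_t$ converges in $L^2(\mathcal H)$.

Define $(\Phi x)_j=x_{j+1}$ and $Cx=x_0$. Then $\|\Phi\|=w^{-1/2}<1$, and $S_t=\sum_{j\ge0}\Phi^jZ_{t-j}$ satisfies $CS_t=\sum_{j,m}\Psi_{m,j}Z^{(m)}_{t-j}=X_t$. ∎

### 5.3 A perturbation lemma

For general noise we replace the identity (7) by an estimate. For $b>0$, let

$$\ell_b(s)=\frac1{1+b^2\,s\cdot s}$$

be the Laplace characteristic function on $\mathbb R^d$. Its density is the Bessel kernel, which is positive, radially decreasing, and comparable on $|x|\ge1$ to

$$\omega_b(x)=(1+|x|)^{-(d-1)/2}e^{-|x|/b}.$$

For $0<b'<b$, the quotient

$$\ell_b/\ell_{b'}=(b'/b)^2+\big(1-(b'/b)^2\big)\ell_b \tag{8}$$

is again a characteristic function.

Let $\mathcal C(b,N)$ be the class of characteristic functions $F$ with two properties. First, $F$ extends holomorphically and without zeros to the tube $\{s\in\mathbb C^d:|\operatorname{Im}s|<1/b\}$. Second, $|F|+1/|F|=O((1+|s|)^N)$ on every tube of smaller radius.

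**Lemma 6** *Let $F\in\mathcal C(b,N)$. For $0\le i\le r$, let $H_i=\sigma_i\tau_i$, where*

- *$\sigma_i$ is a product of $N+d$ functions $\ell_\beta$ with scales $\beta\le b$, and*
- *$\tau_i=\ell_{\beta_i}/\ell_{\beta_i'}$ with $\beta_i>b$ and $0<\beta_i'<\beta_i$.*

*Then, for all sufficiently small $\varepsilon\in\mathbb R^r$,*

$$\frac{F(s_0)}{F(s_0+\sum_{i=1}^r\varepsilon_is_i)}\prod_{i=0}^rH_i(s_i) \tag{9}$$

*is a characteristic function.*

**Proof** Choose $\Lambda$ with $\max_i1/\beta_i<\Lambda<1/b$, and put

$$D_\varepsilon(s)=\Big(\frac{F(s_0)}{F(s_0+\sum_i\varepsilon_is_i)}-1\Big)\prod_{i=0}^r\sigma_i(s_i).$$

For small $\varepsilon$, this function is holomorphic near the set where all $|\operatorname{Im}s_i|\le\Lambda$. On that set the bracket is $O(\prod_i(1+|s_i|)^{2N})$ uniformly in $\varepsilon$, and $|\sigma_i(s_i)|=O((1+|s_i|)^{-2N-2d})$. Thus $|D_\varepsilon|$ is bounded by a fixed multiple of the integrable function $\prod_i(1+|s_i|)^{-2d}$. Also $D_\varepsilon\to0$ pointwise as $\varepsilon\to0$.

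Let $d_\varepsilon$ be the inverse Fourier transform of $D_\varepsilon$, which is real. In the inversion integral, shift each $s_i$ by an imaginary vector of length $\Lambda$ in the direction of $-x_i$. Dominated convergence, which is uniform over these compact sets of shifts, gives

$$|d_\varepsilon(x)|\le\delta(\varepsilon)\prod_{i=0}^re^{-\Lambda|x_i|},\qquad\delta(\varepsilon)\to0. \tag{10}$$

Let $T_i$ be the law with characteristic function $\tau_i$, and let $p_i$ be the density belonging to $H_i$. The function (9) is the Fourier transform of

$$\prod_{i=0}^r p_i(x_i)+\big(d_\varepsilon*(T_0\otimes\dots\otimes T_r)\big)(x). \tag{11}$$

Write $\omega=\omega_{\beta_i}$, and note that $\omega(x)\omega(y)\le\omega(x-y)\le\omega(x)/\omega(y)$.

By (8), $T_i$ dominates a positive multiple of $\omega(x)\,dx$. The first inequality therefore gives $p_i\ge c_i\,\omega$ for some $c_i>0$.

Also by (8), $T_i$ is the sum of a finite measure on the unit ball and a measure with density $O(\omega)$. Since $\Lambda>1/\beta_i$, the second inequality gives $e^{-\Lambda|\cdot|}*T_i=O(\omega)$.

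With (10), these two bounds show that (11) is nonnegative for small $\varepsilon$. Its integral is the value of (9) at the origin, which is one. ∎

### 5.4 Proof of Theorem 3

*Reduction.* Put $a=\det A$ and $g=1/a$. Then $A^{-1}\Theta M_j$ is $g$ times a matrix polynomial. A finite filter maps a finite moving average to another one, which is causal after its noise is relabelled. A finite sum of independent processes of the form (2) is again of that form.

It therefore suffices to represent $\mathcal M(g,f)$, where $f$ is the characteristic function of one vector $V\in\mathbb R^d$ satisfying (T). If $a$ is constant there is nothing to prove, so let $r=\deg a\ge1$.

A Gaussian part of $V$ contributes a linear image of independent scalar Gaussian autoregressions. Their spectral density is even, continuous and positive, so it is the sum of a uniformly convergent series of positive cosine polynomials. By the Fejér–Riesz theorem, each term is the spectral density of a finite moving average. We may thus assume that $V$ has no Gaussian part:

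$$\log f(s)=i\langle\mu,s\rangle+\int\big(e^{i\langle s,x\rangle}-1-i\langle s,x\rangle1_{|x|\le1}\big)\,\pi(dx). \tag{12}$$

*Factoring the noise.* The Lévy density of $\ell_b$ is

$$\nu_b(x)=\int_0^\infty(4\pi u)^{-d/2}e^{-|x|^2/(4u)-u/b^2}\,\frac{du}u,$$

which increases with $b$. We have $|x|^2/(8u)+u/(2b^2)\ge|x|/(2b)$ and $e^{-u/(2b^2)}\le C_\gamma(b^2/u)^{\gamma/2}$. Hence

$$\nu_b(x)\le C_{d,\gamma}\,b^\gamma|x|^{-d-\gamma}e^{-|x|/(2b)}.$$

By (T), the measure $\pi'=\pi-\sum_{k\ge0}\nu_{b_*2^{-k}}(x)\,dx$ is nonnegative if $b_*>0$ is small enough.

Choose $b_*/2=b_0<b_1<\cdots$ increasing to $b_*$. Enumerate the dyadic annuli of $\mathbb R^d\setminus\{0\}$. Let $e_m$ be the factor that the restriction of $\pi'$ to the $m$-th annulus contributes to $f$ in (12), and include the drift $\mu$ in $e_1$. Then

$$f=\ell_{b_0}\cdot\prod_{k\ge1}\frac{\ell_{b_k}}{\ell_{b_{k-1}}}\cdot\prod_{k\ge1}\ell_{b_*2^{-k}}\cdot\prod_{m\ge1}e_m. \tag{13}$$

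Call the members of the first product *tail factors* and those of the second *smoothing factors*.

Each $e_m$ is entire, and its modulus is bounded above and below on every tube. Consequently, a finite product of factors from (13) whose tail factors have index at most $k$ belongs to $\mathcal C(b_k,N)$ for some integer $N$.

*Choosing the $F_m$.* Put $F_1=\ell_{b_0}$ and treat the nodes in order. At node $m$, let $k$ be the largest index of a tail factor used so far, with $k=0$ at the start. Then $F_m\in\mathcal C(b_k,N)$ for some $N$.

Form each of $H_0,\dots,H_r$ from the next $N+d$ unused smoothing factors and the next unused tail factor. Put

$$F_{m(0)}=F_mH_0e_m,\qquad F_{m(i)}=H_i\quad(1\le i\le r).$$

The function (4) at node $m$ is (9) multiplied by $e_m(s_0)$. By Lemma 6, there is $\delta_m>0$ such that it is a characteristic function whenever $|\varepsilon_{n_m}|\le\delta_m$. None of these choices depends on the lengths $n_m$.

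*Choosing the $n_m$.* Let $V^{(m)}$ have characteristic function $F_m$. It has a finite mean. Choose $N_m\ge1$ so that every $n\ge N_m$ satisfies

$$|\varepsilon_n|\le\delta_m,\qquad E|V^{(m)}|\sum_{k\ge n}|g_k|\le2^{-m}. \tag{14}$$

Set $n_1=N_1$. Given $n_m$, choose $n_{m(0)}$ so large that the lengths prescribed by Lemma 5 satisfy $n_{m(i)}\ge N_{m(i)}$ for all $i$. Lemma 5 now applies at every node.

*The limit.* Replace every $g^{[n_m]}$ in (5) by $g$. By (14), this changes the process by at most $2^{-M}$ in $L^1$ at each time. The resulting law is $\mathcal M(g,f_M)$, where $f_M=\prod_{m\in\mathcal L_M}F_m$.

The function $f_M$ is the product of all factors used in the first $M$ steps, and every factor of (13) is eventually used exactly once. Hence $f_M$ has the form (12), with the same $\mu$ and with Lévy measures $\pi_M\uparrow\pi$.

For finitely supported $\theta$, the sequence $s_t=(g*\theta)_t$ decays geometrically. Therefore

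$$\sum_t\big|e^{i\langle s_t,x\rangle}-1-i\langle s_t,x\rangle1_{|x|\le1}\big|$$

is $O(|x|^2)$ for $|x|\le1$ and $O(1+\log|x|)$ for $|x|>1$. This bound is $\pi$-integrable, because $V$ has a finite logarithmic moment (Sato, 1999, Theorem 25.3). Dominated convergence gives $\prod_tf_M(s_t)\to\prod_tf(s_t)$. Thus (5) converges to $\mathcal M(g,f)$. ∎

### 5.5 Proof of Theorem 4

We first note that, for every $N\ge0$,

$$G_Nx=\dots=G_{N+p-1}x=0\quad\Longrightarrow\quad x=0. \tag{15}$$

Indeed, $G_0=I$ and $G_k=\sum_{j=1}^pA_jG_{k-j}$ for $k\ge1$, where $G_k=0$ for $k<0$. Since $A_p$ is invertible, $p$ consecutive zeros of $G_kx$ propagate down to $k=0$.

Suppose that a causal superposition $X=\sum_i\zeta_i$ has the law of $Y$. Define $W_t=A(B^{-1})X_t$, so that (1) holds for $X$. Put

$$V_n=\sum_{i\le n}\Big(\zeta_i(0)-\sum_{j=1}^pA_j\zeta_i(j)\Big).$$

Then $V_n\to W_0$ almost surely.

Fix $n$, and choose $N\ge0$ such that $\zeta_1,\dots,\zeta_n$ vanish at all times up to $-N$. By (15), there are matrices $Q_0,\dots,Q_{p-1}$ with $\sum_jQ_jG_{N+j}=I$. Therefore

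$$R:=\sum_{j=0}^{p-1}Q_jX_{-N-j}=W_0+R',\qquad R'=\sum_{t\ne0}C_tW_t,$$

with geometrically decaying matrices $C_t$.

The vector $R'$ is independent of $W_0$. The pair $(W_0-V_n,R)$ is a function of $(\zeta_i)_{i>n}$, so it is independent of $V_n$. Computing $Ee^{u\cdot W_0+v\cdot R}$ in two ways gives

$$Ee^{(u+v)\cdot W_0}\;Ee^{v\cdot R'}=Ee^{u\cdot V_n}\;Ee^{u\cdot(W_0-V_n)+v\cdot R}. \tag{16}$$

This holds when $u,v$ are both real, and when they are both purely imaginary.

*Part (i).* Let $\kappa$ and $\kappa_n$ be the cumulant generating functions of $W_0$ and $V_n$. By Fatou's lemma,

$$Ee^{v\cdot R'}\le\exp\sum_{t\ne0}\kappa(C_t^{\top}v)<\infty.$$

All factors in (16) are therefore finite and positive. The last one is log-convex in $u$, so $u\mapsto\kappa(u+v)-\kappa_n(u)$ is convex for every $v$ and $n$.

Next, $Ee^{2u\cdot V_n}\,Ee^{2u\cdot(W_0-V_n)}=e^{\kappa(2u)}$, and the second factor has lower limit at least one by Fatou's lemma. Hence $e^{u\cdot V_n}$ is bounded in $L^2$, and $\kappa_n(u)\to\kappa(u)$.

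It follows that $\kappa(u+v)-\kappa(u)$ is convex in $u$ for every $v$. Replacing $(u,v)$ by $(u+v,-v)$ shows that it is also concave. The Hessian of $\kappa$ is thus constant, so $W_0$ is Gaussian. This is a contradiction.

*Part (ii).* Suppose that the characteristic function $f$ of $W_0$ vanishes at $u_0$. Since $W_0-V_n\to0$, the characteristic function of $W_0-V_n$ is nonzero at $u_0$ for large $n$. For such $n$, that of $V_n$ must vanish there. By (16),

$$f(u_0+v)\,Ee^{iv\cdot R'}=0\qquad\text{for all }v\in\mathbb R^K.$$

The second factor is nonzero for small $v$, so $f$ vanishes near $u_0$. The zero set of $f$ is therefore nonempty, open and closed. This contradicts $f(0)=1$.

*Part (iii).* We use the theorem of Ghurye and Olkin (1962): if $\xi_1,\dots,\xi_n$ are independent random vectors and two linear forms in them, all of whose matrix coefficients are invertible, are independent, then every $\xi_k$ is Gaussian.

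Suppose that $X_t=CS_t$ has the law of $Y$, where $S_t=\sum_{j\ge0}\Phi^jZ_{t-j}\in\mathbb R^D$. This is a causal superposition, so $f$ has no zeros by (ii).

Let $\sum_{k=0}^Dc_kz^k$ be the characteristic polynomial of $\Phi$, and put $\mathcal I=\{k:c_k\ne0\}$. By the Cayley–Hamilton theorem, $\sum_kc_kS_{t+k}$ is a function of $Z_{t+1},\dots,Z_{t+D}$. Hence $L_1=\sum_{k\in\mathcal I}c_kW_k$ is independent of $(X_t)_{t\le0}$.

Choose $Q_0,\dots,Q_{p-1}$ so that $P_k=\sum_jQ_jG_{k+j}$ is invertible for every $k\in\mathcal I$. This is possible because, by (15), each of these determinants is a nonzero polynomial in the entries of the $Q_j$. Write

$$\sum_{j=0}^{p-1}Q_jX_{-j}=L_2+R'',\qquad L_2=\sum_{k\in\mathcal I}P_kW_k.$$

The remainder $R''$ is independent of $(L_1,L_2)$. It is a convergent series of independent vectors with zero-free characteristic functions. Its own characteristic function is therefore zero-free, by the argument at the start of (ii).

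Cancelling this function in the independence relation between $L_1$ and $L_2+R''$ shows that $L_1$ and $L_2$ are independent. Thus $W_0$ is Gaussian, a contradiction. ∎

### 5.6 The Student $t$ law satisfies (T)

A Student $t$ vector with $\nu$ degrees of freedom is a $d$-dimensional Brownian motion evaluated at an independent inverse gamma time. That time is infinitely divisible, with Lévy density

$$\frac1u\int_0^\infty\frac{e^{-uy}\,dy}{\pi^2y\,\big[J_{\nu/2}^2(\sqrt{2\nu y})+Y_{\nu/2}^2(\sqrt{2\nu y})\big]},$$

where $J$ and $Y$ are Bessel functions (Grosswald, 1976; Barndorff-Nielsen and Halgreen, 1977).

Since $J_{\nu/2}^2(x)+Y_{\nu/2}^2(x)\sim2/(\pi x)$ as $x\to\infty$, this density is at least $cu^{-3/2}e^{-2u}$. By subordination (Sato, 1999, Theorem 30.1), the Lévy density of the Student $t$ law is at least

$$c'\int_0^\infty u^{-(d+3)/2}e^{-|x|^2/(2u)-2u}\,du\ \ge\ c''|x|^{-d-1}e^{-5|x|}.$$

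For the last step, restrict the integral to $1\le u(1+|x|)/|x|^2\le2$. The logarithmic moment is finite because the tails decay polynomially. ∎

## 6. Discussion and future work

With finitely many hidden variables, non-Gaussianity is enough to protect the direction of a VAR process with invertible last coefficient. With infinitely many, it is enough if all exponential moments exist, but it can fail as soon as the tails are exponential. The failure includes the Student $t$ and Cauchy laws that are commonly used to fit noncausal models.

Theorems 3 and 4 do not classify all noise laws. The Laplace law is the simplest undecided case: it lacks some exponential moments, its characteristic function has no zeros, and it has too few small jumps for (T). We also do not know whether the geometric stability of Theorem 2 can be achieved for every law satisfying (T).

## References

O. Barndorff-Nielsen and C. Halgreen. Infinite divisibility of the hyperbolic and generalized inverse Gaussian distributions. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 38, 1977.

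S. Bauer, B. Schölkopf and J. Peters. The arrow of time in multivariate time series. arXiv:1603.00784, 2016.

P. J. Bickel and P. Bühlmann. Closure of linear processes. *J. Theoret. Probab.* 10, 1997.

K.-S. Chan, L.-H. Ho and H. Tong. A note on time-reversibility of multivariate linear processes. *Biometrika* 93, 2006.

L. Christiaens, J. Hambuckers and A. Hecq. Nonfundamentalness or missing information? Evidence from causal-noncausal VARs in macro-finance. arXiv:2607.28131, 2026.

T. S. Ferguson. A characterization of the exponential distribution. *Ann. Math. Statist.* 35, 1964.

P. Geiger, K. Zhang, B. Schölkopf, M. Gong and D. Janzing. Causal inference by identification of vector autoregressive processes with hidden components. *ICML*, 2015.

S. G. Ghurye and I. Olkin. A characterization of the multivariate normal distribution. *Ann. Math. Statist.* 33, 1962.

C. Gouriéroux and J.-M. Zakoïan. Local explosion modelling by non-causal process. *J. R. Stat. Soc. B* 79, 2017.

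E. Grosswald. The Student $t$-distribution of any degree of freedom is infinitely divisible. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 36, 1976.

M. Lanne and P. Saikkonen. Noncausal vector autoregression. *Econometric Theory* 29, 2013.

Yu. V. Linnik and I. V. Ostrovskii. *Decomposition of Random Variables and Vectors.* American Mathematical Society, 1977.

J. Peters, D. Janzing, A. Gretton and B. Schölkopf. Detecting the direction of causal time series. *ICML*, 2009.

K. Sato. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press, 1999.

Y. Wang, S. A. Stoev and P. Roy. Decomposability for stable processes. *Stochastic Process. Appl.* 122, 2012.

G. Weiss. Time-reversibility of linear stochastic processes. *J. Appl. Probab.* 12, 1975.
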